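# How Large Must the Shift Be? A Sharp Threshold for Nonnegative Tensor Models of Conditional Quantiles

Claude

*Autonomous unpublished manuscript*

**Abstract.** The reduced rank Factor Model of Mixture Quantiles uses a nonnegative canonical polyadic (CP) decomposition. To accommodate a location function of either sign, a positive constant is added to the responses before fitting. We determine the exponential rate at which this constant must grow. For the interaction $x_1\cdots x_K$ on $[-1,1]^K$, the critical value is $\beta_*^K$, where $\beta_*=e^{4\mathcal G/\pi}=3.2099\ldots$ and $\mathcal G$ is Catalan's constant. At this value, $K^2+K+1$ nonnegative terms represent the shifted interaction exactly. With any smaller base, exponentially many terms are needed. On a two-level design, a model of subexponential rank then does asymptotically no better in continuous ranked probability score (CRPS) than a forecast that ignores the factors. We find the critical value for every rank-one coefficient tensor and for every exchangeable function of two-level factors.

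## 1 INTRODUCTION

This paper concerns the dimensionality reduction method of Peng and Uryasev (2025). They write a conditional quantile function as a sum of $R$ products of univariate functions and keep all coefficients nonnegative, so that quantiles cannot cross. The location function should be free of this constraint. Their remedy is to shift all responses upward by a constant $c$ before running the alternating algorithm (their Appendix D.3).

A shift as large as the biggest coefficient makes the coefficient tensor nonnegative. It need not make the tensor a *short* sum of nonnegative products. We ask how large $c$ must be for that.

The contributions are the following.

- We define an explicit critical constant for every rank-one coefficient tensor (Section 3).
- We prove that quadratically many terms suffice at the critical constant, and that exponentially many are needed when the shift is exponentially smaller (Section 4).
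- We show that the same threshold separates exact recovery from no gain at all in population CRPS (Section 5).
- We identify the threshold of every exchangeable function of two-level factors as the value of a linear program in $K+1$ variables (Section 6).

The lower bounds describe large $K$. They do not bear on the four-factor experiment of Peng and Uryasev. Proofs are in the Supplementary Materials.

## 2 LITERATURE REVIEW

*Nonnegative CP decomposition* is studied by Lim and Comon (2009) and Qi et al. (2016). The basic test case is $c+x_1\cdots x_K$ on $\{-1,1\}^K$, which needs $2^{K-1}$ terms when $c=1$ (Montúfar, 2013). Testing each term against one linear functional, as in Fawzi and Parrilo (2016), gives the bound $R\ge 2^K/(c+1)$. This bound is empty once $c\ge2^K$.

*Weakly biased parities* have short decompositions. Chen and Moitra (2019) construct one with $O(K^2)$ terms and bias $1/c=K^{-O(K)}$. Part (2026, Lemma 3.28) gives a quadratic decomposition by finite differences, for use at exponentially small perturbations. Hrubeš (2020) studies the general principle that a large positive background can remove the cost of monotone computation.

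*Signed sums of positive tensor powers* are studied by Janson (2018), who relates their minimal total norm to extremal polynomials. Our upper bound follows this idea, combined with Szegő's geometric-mean bound for leading coefficients.

*Potential theory* supplies two classical tools: the logarithmic equilibrium measure of an interval, and its analogue for power kernels (Pólya and Szegő, 1931). The number $3.2099\ldots$ also governs products of norms of polynomial factors on an interval (Borwein, 1994; Pritsker, 2001).

**Comparison.** To our knowledge, the rate at which a short nonnegative decomposition becomes possible has not been determined, even for parity. Our results *(i)* give this rate exactly, *(ii)* allow arbitrary decompositions, with no symmetry assumed, *(iii)* extend to approximation in CRPS, and *(iv)* cover factors with different coefficient vectors. The main step is a lower bound that uses fractional moments of a random linear functional.

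## 3 MODEL DESCRIPTION

This section states the shifted model and defines the critical constant.

- $K=$ number of factors
- $\mathbf B_k(x_k)=$ vector of $L$ B-splines in factor $k$, summing to one
- $\mathbf Q(p)=(1,Q_1(p),\dots,Q_I(p))=$ basis quantile functions, linearly independent in $L^1(0,1)$
- $\|\cdot\|=$ largest absolute entry of a vector or tensor
- $\mathbf v^+,\mathbf v^-=$ positive and negative parts of $\mathbf v=\mathbf v^+-\mathbf v^-$
- $\mathbf 1=$ vector or tensor of ones

### 3.1 Shifted Reduced Rank Model

The model of rank $R$ is
$$
G(p,\mathbf x)=\sum_{r=1}^R\big(\mathbf u_r^{(0)}\cdot\mathbf Q(p)\big)\prod_{k=1}^K\big(\mathbf u_r^{(k)}\cdot\mathbf B_k(x_k)\big),\qquad \mathbf u_r^{(k)}\ge0. \tag{1}
$$
Collecting terms gives $G=\sum_i f_i(\mathbf x)Q_i(p)$, where $Q_0=1$ and $f_0$ is the location function.

Suppose the true location function has spline coefficient tensor $\mathbf T$. Adding $c\ge0$ to the responses changes it to $\mathbf T+c\mathbf 1$. Define
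$$
R(\mathbf T,c)=\text{least number of tensor products of nonnegative vectors that sum to }\mathbf T+c\mathbf 1,
$$
with $R(\mathbf T,c)=\infty$ if some entry is negative. An exact representation by (1) requires $R\ge R(\mathbf T,c)$. If the other weights $f_i$ are nonnegative constants, one further term suffices.

### 3.2 Critical Constant

Let $S,S'$ be independent arcsine variables on $[0,4]$, that is, copies of $2-2\cos\varphi$ with $\varphi$ uniform. For $\mathbf v\neq0$ put
$$
\beta(\mathbf v)=\exp\mathbb E\log(bS+aS'),\qquad b=\|\mathbf v^+\|,\quad a=\|\mathbf v^-\|. \tag{2}
$$
Then
$$
\|\mathbf v\|\le\beta(\mathbf v)\le\beta_*\|\mathbf v\|,\qquad \beta_*=e^{4\mathcal G/\pi}=3.2099\ldots \tag{3}
$$
The first inequality is strict exactly when $\mathbf v$ has entries of both signs. The second is an equality exactly when $a=b$ (Appendix A).

The *critical constant* of a nonzero tensor $\mathbf T=\mathbf v_1\otimes\cdots\otimes\mathbf v_K$ is
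$$
\Gamma(\mathbf T)=\prod_{k=1}^K\beta(\mathbf v_k).
$$

## 4 THRESHOLD THEOREM

**Theorem 4.1.** *Let $\mathbf T=\mathbf v_1\otimes\cdots\otimes\mathbf v_K\ne0$ and $c\ge0$.*

*(i) If $c\ge\Gamma(\mathbf T)$, then $R(\mathbf T,c)\le K^2+K+1$.*

*(ii) If $c+\|\mathbf T\|\le\Gamma(\mathbf T)e^{-\eta K}$ with $\eta>0$, then $R(\mathbf T,c)\ge e^{\eta^2K/10}-1$.*

### 4.1 Reduction to Cancellation

Call a tensor *elementary* if it is a real multiple of a tensor product of nonnegative vectors. Theorem 4.1 follows from a statement about how much elementary tensors must cancel.

**Theorem 4.2.** *Let $\mathbf T$ be as in Theorem 4.1.*

*(i) $\mathbf T$ is a sum of at most $K+1$ elementary tensors whose norms add up to at most $\Gamma(\mathbf T)$.*

*(ii) Let $0<\eta\le5/4$. If $\mathbf T$ is a sum of $n$ elementary tensors, each of norm at most $\Gamma(\mathbf T)e^{-\eta K}$, then $n\ge e^{\eta^2K/10}$.*

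The number of terms matters in (ii). The tensor $(1,-1)^{\otimes K}$ is the sum of its $2^K$ entries, which have total norm $2^K$. An argument that controls only the total norm therefore cannot reach the base $\beta_*$.

Theorem 4.2 also shows that freeing the sign of the first entry of $\mathbf u_r^{(0)}$, instead of shifting, leaves the cancellation in place. It is removed by allowing signed spline coefficients in terms that involve only $Q_0$. Such terms cannot cause quantile crossing.

**Corollary 4.3.** *(i) If $\mathbf T=\sum_{r=1}^{R_0}\mathbf T_r$ with each $\mathbf T_r$ of rank one, and $c\ge\sum_r\Gamma(\mathbf T_r)$, then $R(\mathbf T,c)\le R_0(K^2+K)+1$. In particular, $c=\beta_*^K\sum_r\|\mathbf T_r\|$ suffices.*

*(ii) Fix nonzero, pairwise nonproportional vectors $\mathbf v_1,\dots,\mathbf v_{R_0}$, nonzero reals $\alpha_r$, and $0<\gamma<\max_r\beta(\mathbf v_r)$. If $\mathbf T=\sum_r\alpha_r\mathbf v_r^{\otimes K}$ and $c+\|\mathbf T\|\le\gamma^K$, then $R(\mathbf T,c)\ge e^{\Omega(K)}$.*

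### 4.2 Examples

**Example 1.** Pure interaction. Let $f_0(\mathbf x)=x_1\cdots x_K$ on $[-1,1]^K$, with clamped B-splines of any positive degree. The coefficients of $x_k$ are the knot averages, which run from $-1$ to $1$. Hence $\Gamma=\beta_*^K$, although $c=1$ already makes all coefficients nonnegative.

**Example 2.** Slightly negative coefficients. If $b=1$, then
$$
\log\beta(\mathbf v)=\frac4\pi\int_0^{\sqrt a}\frac{\arctan z}{z}\,dz\sim\frac4\pi\sqrt a\qquad(a\to0). \tag{4}
$$
A coefficient of $-0.01$ in each factor raises the base from $1$ to about $1.136$.

**Example 3.** Weak heteroskedasticity. The noncrossing model $(1+\theta x_1\cdots x_K)Q_1(p)$, with $0<\theta\le1$, has two terms when signs are free. In the form (1), it has at most $K^2+K+1$ terms if $\theta\le\beta_*^{-K}$. It needs exponentially many if $\theta\ge\gamma^{-K}$ with fixed $\gamma<\beta_*$. Shifting the responses does not change this, because the shift leaves the weight of $Q_1$ untouched.

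**Example 4.** Latent classes. The same two bounds hold for the number of product distributions needed to obtain $2^{-K}(1+\theta x_1\cdots x_K)$ as a mixture on $\{-1,1\}^K$.

### 4.3 Below the Threshold

Terms can be traded for a smaller shift. If all $\|\mathbf v_k\|\le1$ and $0\le m\le K$, then
$$
c\ge\beta_*^m\quad\Longrightarrow\quad R(\mathbf T,c)\le2^{K-m}(m^2+m+1). \tag{5}
$$
Take Example 1 with $c=\beta_*^Ke^{-\eta K}$ and $0<\eta<\log\beta_*$. Then $K^{-1}\log R(\mathbf T,c)$ lies asymptotically between $\eta^2/10$ and $0.6\,\eta$. We do not determine its exact value.

## 5 CONSEQUENCE FOR CRPS MINIMIZATION

This section shows that settling for an approximate fit does not lower the threshold.

Use the splines of Example 1. Let $\mathbf x$ be uniform on $\{-1,1\}^K$, and let
$$
y=x_1\cdots x_K+Z,
$$
where $Z$ is independent of $\mathbf x$ and has quantile function $Q_1$. With the pinball loss $\rho_p(z)=\max\{pz,(p-1)z\}$, the population CRPS of a model for the shifted response is
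$$
\mathcal R(G)=2\int_0^1\mathbb E\,\rho_p\big(y+c-G(p,\mathbf x)\big)\,dp.
$$
Let $\mathcal R_{\rm true}$ be the CRPS of the true conditional distribution. Let $\mathcal R_0$ be that of the marginal distribution, which is the best forecast that ignores the factors. Neither depends on $K$ or $c$, and $\mathcal R_{\rm true}<\mathcal R_0$ because CRPS is strictly proper.

**Theorem 5.1.** *(i) If $c\ge\beta_*^K$, some model (1) with $R\le K^2+K+2$ attains $\mathcal R_{\rm true}$.*

*(ii) If $c+2^K\le\beta_*^Ke^{-\eta K}$ with $\eta>0$, every model (1) satisfies*
$$
\mathcal R(G)\ge\mathcal R_0-C(R+1)e^{-\eta^2K/10},
$$
*where $C$ depends only on the basis quantile functions.*

Part (ii) applies to all parameter values, so it holds whatever algorithm, initialization or sample size is used.

## 6 EXCHANGEABLE EFFECTS

Let $L=2$, and let $\mathbf T\neq0$ be symmetric. Its entries take a value $\tau_j$ that depends only on the number $j$ of factors at the second level.

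Call a real form $F(z_1,z_2)=\sum_{j=0}^K\pi_jz_1^{K-j}z_2^j$ *feasible* if $|F(\mathbf u)|\le\|\mathbf u\|^K$ for all $\mathbf u\ge0$. Define
$$
\Gamma_{\rm ex}(\mathbf T)=\max_{F\text{ feasible}}\ \sum_{j=0}^K\tau_j\pi_j. \tag{6}
$$
This is a linear program in $K+1$ variables, with constraints indexed by an interval.

**Theorem 6.1.** *(i) If $c\ge\Gamma_{\rm ex}(\mathbf T)$, then $R(\mathbf T,c)\le K^2+K+1$.*

*(ii) For every $\eta>0$ there is $\delta>0$, independent of $K$ and $\mathbf T$, such that $c+\|\mathbf T\|\le\Gamma_{\rm ex}(\mathbf T)e^{-\eta K}$ implies $R(\mathbf T,c)\ge e^{\delta K}-1$.*

*(iii) $\Gamma_{\rm ex}(\mathbf T)\le\beta_*^K\|\mathbf T\|$.*

**Example 5.** Let $K=2n$, and let $\mathbf T$ indicate that exactly $n$ factors are at the second level. This tensor is already nonnegative, yet $\Gamma_{\rm ex}(\mathbf T)=\beta_*^{K-o(K)}$. It has the same exponential threshold as the pure interaction (Appendix D).

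## 7 CONCLUSION

Shifting the responses converts a signed CP model of the location into a nonnegative one, at the cost of a factor $O(K^2)$ in rank. In the worst case the shift must grow like $(e^{4\mathcal G/\pi})^K$. With a smaller base, a model of subexponential rank can miss the interaction entirely. Signed location terms avoid this cost, while the scale weights of Example 3 remain subject to it. The exact growth rate of the rank below the threshold is left open.

# Supplementary Materials

## A Properties of the Critical Constant

We have $|S-z|=|e^{2i\varphi}-(2-z)e^{i\varphi}+1|$. The roots of this quadratic have product one, and both lie on the unit circle when $z\in[0,4]$. Jensen's formula gives
$$
\mathbb E\log|S-z|\ge0\quad(z\in\mathbb C),\qquad\text{with equality for }z\in[0,4]. \tag{A.1}
$$

**Lemma A.1.** *With the notation of (2), $\ \mathbb E\log\max\{bS,\,a(4-S)\}=\log\beta(\mathbf v)$.*

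*Proof.* Suppose $u_1\ge u_2\ge0$ and $u_1>0$. Then $u_2S'/u_1\in[0,4]$, so conditioning on $S'$ and using (A.1) gives
$$
\mathbb E\log|u_1S-u_2S'|=\log\max\{u_1,u_2\}.
$$
By symmetry this also holds when $u_2>u_1\ge0$.

Let $S''$ be a third independent copy, and take $u_1=bS''$ and $u_2=a(4-S'')$. Then
$$
\mathbb E\log\max\{bS'',a(4-S'')\}=\mathbb E\log\big|(bS+aS')S''-4aS'\big|=\mathbb E\log(bS+aS').
$$
The last step applies (A.1) to $S''$, since $4aS'/(bS+aS')\in[0,4]$. The integrands are bounded above, so the order of integration is immaterial. ∎

Since $\mathbb E\log S=0$, monotonicity and homogeneity in $(a,b)$ give (3) and its equality cases, with $\beta_*=\beta((1,-1))$. By Lemma A.1 and the classical integral $\int_0^{\pi/4}\log\cos\varphi\,d\varphi=\mathcal G/2-\frac\pi4\log2$,
$$
\log\beta_*=\frac4\pi\int_0^{\pi/4}\log(4\cos^2\varphi)\,d\varphi=\frac{4\mathcal G}{\pi}.
$$

For (4), note that $(4-S)/S$ has the law of $X^2$ with $X$ standard Cauchy. Thus $\log\beta=\mathbb E\log^+(aX^2)$ when $b=1$. Its derivative with respect to $\log\sqrt a$ is $2\,\mathbb P(aX^2>1)=\frac4\pi\arctan\sqrt a$.

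## B Proofs for Section 4

### B.1 Upper Bound

**Lemma B.1.** *Let $W$ be continuous and positive on a compact interval. Let $\Lambda$ be a linear functional on real polynomials of degree at most $K$, with $|\Lambda(P)|\le M\max_t|P(t)|/W(t)$. Then there are nodes $t_0,\dots,t_K$ and reals $\lambda_j$ such that*
$$
\Lambda(P)=\sum_j\lambda_jP(t_j)\ \text{ for all }P,\qquad\sum_j|\lambda_j|W(t_j)\le M.
$$

*Proof.* The dual unit ball of the norm $\max|P|/W$ is the convex hull of the compact set of functionals $P\mapsto\pm P(t)/W(t)$. If $\Lambda\ne0$, its normalization is a boundary point of this ball. It therefore lies in a supporting hyperplane of dimension $K$. By Carathéodory's theorem it is a convex combination of at most $K+1$ of these functionals. ∎

*Proof of Theorem 4.2(i).* A vector $\mathbf v_k$ of constant sign has $\beta(\mathbf v_k)=\|\mathbf v_k\|$ and can be factored out of every term. We may therefore assume that each $\mathbf v_k$ has both signs. For $t\in[0,4]$ put
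$$
\mathbf u_k(t)=t\,\mathbf v_k^++(4-t)\,\mathbf v_k^-\ge0,\qquad W(t)=\prod_k\|\mathbf u_k(t)\|>0.
$$
Lemma A.1 gives $\mathbb E\log W(S)=\log\Gamma(\mathbf T)$.

Let $\Lambda(P)$ be the coefficient of $t^K$ in $P$. If it is nonzero, factor $P$ over $\mathbb C$ and use (A.1):
$$
\log|\Lambda(P)|\le\mathbb E\log|P(S)|\le\log\max_t\frac{|P(t)|}{W(t)}+\log\Gamma(\mathbf T).
$$
Hence Lemma B.1 applies with $M=\Gamma(\mathbf T)$. The tensor $\bigotimes_k\mathbf u_k(t)$ is a polynomial in $t$ with leading coefficient $\mathbf T$, and its norm is $W(t)$. Applying the lemma to each entry gives the required decomposition
$$
\mathbf T=\sum_{j=0}^K\lambda_j\bigotimes_k\mathbf u_k(t_j). \tag{B.1}
$$
∎

### B.2 Lower Bound

For $0\le s<1$ let $m_s(\xi)=(\xi(1-\xi))^{-(1+s)/2}$ on $(0,1)$. The next identity is classical (Pólya and Szegő, 1931). We include a proof.

**Lemma B.2.** *For $0<s<1$ and all $t\in[0,1]$,*
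$$
\int_0^1|t-\xi|^s\,m_s(\xi)\,d\xi=\frac{\pi}{\cos(\pi s/2)}.
$$

*Proof.* By Fubini's theorem, the left side is absolutely continuous in $t$, with derivative
$$
s\int_0^1\operatorname{sign}(t-\xi)\,|t-\xi|^{s-1}m_s(\xi)\,d\xi.
$$
For $0<t<1$, substitute $\xi/(1-\xi)=e^z\,t/(1-t)$. The integral becomes
$$
-(t(1-t))^{(s-1)/2}\int_{\mathbb R}\operatorname{sign}(z)\,|2\sinh(z/2)|^{s-1}dz,
$$
which vanishes because the integrand is odd and integrable. The value at $t=0$ is the beta integral $B(\frac{1+s}2,\frac{1-s}2)=\pi/\cos(\pi s/2)$. ∎

**Lemma B.3.** *Let $\mathbf v\ne0$ and $0<s\le1/4$. There is a random vector $\boldsymbol\ell$ with $\boldsymbol\ell\cdot\mathbf v=1$ and*
$$
\mathbb E|\boldsymbol\ell\cdot\mathbf u|^s\le e^{5s^2/2}\,\beta(\mathbf v)^{-s}\|\mathbf u\|^s\qquad\text{for all }\mathbf u\ge0.
$$
*For $\mathbf v=(1,-1)$ one can take $\boldsymbol\ell=(\zeta,\zeta-1)$, with $\zeta\in[0,1]$ and $\mathbb E\zeta=1/2$.*

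*Proof.* If $\mathbf v$ has constant sign, take $\boldsymbol\ell=\mathbf e_i/v_i$ for an entry of largest modulus.

Otherwise choose indices with $v_i=b$ and $v_j=-a$. Draw $(\xi,\xi')$ with density proportional to $(b\xi+a\xi')^sm_s(\xi)m_s(\xi')$, and put
$$
\boldsymbol\ell=\frac{\xi\mathbf e_i-\xi'\mathbf e_j}{b\xi+a\xi'}.
$$
Then $\boldsymbol\ell\cdot\mathbf v=1$. The last assertion of the lemma follows by symmetry in $\xi,\xi'$.

If $u_i\ge u_j$ and $u_i>0$, apply Lemma B.2 in $\xi$ with $t=\xi'u_j/u_i$. If $u_j>u_i$, apply it in $\xi'$. Both cases, and the trivial case $u_i=u_j=0$, give
$$
\mathbb E|\boldsymbol\ell\cdot\mathbf u|^s=\frac{\max\{u_i,u_j\}^s}{\kappa},\qquad
\kappa=\frac{\iint(b\xi+a\xi')^s\,m_s(\xi)m_s(\xi')}{\iint\xi^s\,m_s(\xi)m_s(\xi')}.
$$

It remains to bound $\kappa$ from below. Let $\mathbb E_0$ refer to the density $m_0(\xi)m_0(\xi')/\pi^2$, under which $(4\xi,4\xi')$ has the law of $(S,S')$. Put
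$$
H=-\tfrac12\log\big(\xi(1-\xi)\xi'(1-\xi')\big),\qquad Y_1=\log(b\xi+a\xi')+H,\qquad Y_2=\log\xi+H.
$$
Then $\kappa=\mathbb E_0e^{sY_1}/\mathbb E_0e^{sY_2}$ and $\mathbb E_0(Y_1-Y_2)=\log\beta(\mathbf v)$. Jensen's inequality gives $\log\mathbb E_0e^{sY_1}\ge s\,\mathbb E_0Y_1$.

The logarithm of the denominator is explicit:
$$
\Psi(s)=\log\mathbb E_0e^{sY_2}=-\log\cos\frac{\pi s}2+\log\frac{B(\frac{1-s}2,\frac{1-s}2)}{\pi}.
$$
The series for the trigamma function yields, on $[0,1/4]$,
$$
\Psi''(s)=\frac{\pi^2}{4\cos^2(\pi s/2)}+\sum_{n\ge1}\frac{(-1)^{n-1}}{(n-s)^2}\le2.9+\frac{16}9<5.
$$
Thus $\Psi(s)\le s\,\mathbb E_0Y_2+5s^2/2$, and $\log\kappa\ge s\log\beta(\mathbf v)-5s^2/2$. ∎

*Proof of Theorem 4.2(ii).* Take $s=\eta/5$. Draw $\boldsymbol\ell_1,\dots,\boldsymbol\ell_K$ independently from Lemma B.3, and set $\mathbf D=\bigotimes_k\boldsymbol\ell_k$. For elementary tensors $\mathbf E_j$, independence and the inequality $|\sum z_j|^s\le\sum|z_j|^s$ give
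$$
\mathbb E\Big|\Big\langle\sum_j\mathbf E_j,\mathbf D\Big\rangle\Big|^s\le e^{5s^2K/2}\,\Gamma(\mathbf T)^{-s}\sum_j\|\mathbf E_j\|^s. \tag{B.2}
$$
Since $\langle\mathbf T,\mathbf D\rangle=1$, we obtain $1\le n\,e^{5s^2K/2-s\eta K}=n\,e^{-\eta^2K/10}$. ∎

### B.3 From Cancellation to the Shift

*Proof of Theorem 4.1.* (i) If $0\le\mathbf u_k\le\mathbf 1$ for all $k$, then
$$
\mathbf 1-\bigotimes_k\mathbf u_k=\sum_{k=1}^K\mathbf u_1\otimes\cdots\otimes\mathbf u_{k-1}\otimes(\mathbf 1-\mathbf u_k)\otimes\mathbf 1\otimes\cdots\otimes\mathbf 1. \tag{B.3}
$$
So for a nonpositive elementary tensor $\mathbf E$, the tensor $\mathbf E+\|\mathbf E\|\mathbf 1$ is a sum of $K$ nonnegative products. Apply this to each negative term in Theorem 4.2(i). The constants used add up to at most $c$, and the remaining constant takes one term. The total is at most $K(K+1)+1$.

(ii) Each term in a nonnegative decomposition of $\mathbf T+c\mathbf 1$ has norm at most $c+\|\mathbf T\|$. Appending $-c\mathbf 1$ gives a decomposition of $\mathbf T$ into elementary tensors. The hypothesis and (3) force $\eta\le\log\beta_*<5/4$, so Theorem 4.2(ii) applies. ∎

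*Proof of Corollary 4.3.* For (i), decompose each $\mathbf T_r$ and use (B.3) as above.

For (ii), let $\mathbf v_1$ maximize $\beta$. For each $r>1$ choose $\mathbf d_r$ with $\mathbf d_r\cdot\mathbf v_r=0$ and $\mathbf d_r\cdot\mathbf v_1=1$. Contract the first $R_0-1$ modes with these vectors. This maps $\mathbf T$ to $\alpha_1\mathbf v_1^{\otimes(K-R_0+1)}$. It keeps elementary tensors elementary and increases their norms by at most a constant factor. Now apply Theorem 4.2(ii) with a sufficiently small fixed $\eta$. ∎

*Proof of (5).* Summing over signs $\sigma_{m+1},\dots,\sigma_K\in\{-1,1\}$,
$$
\mathbf T+c\mathbf 1=\sum_\sigma\Big(c\mathbf 1+\prod_{k>m}\sigma_k\cdot\bigotimes_{k\le m}\mathbf v_k\Big)\otimes\bigotimes_{k>m}\frac{\mathbf 1+\sigma_k\mathbf v_k}2.
$$
Apply Theorem 4.1(i) and (3) to each bracket. When $m=0$, each bracket is a nonnegative number. ∎

## C Proof of Theorem 5.1

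Write $\chi(\mathbf x)=x_1\cdots x_K$. The true quantile function of $y+c$ is $c+\chi(\mathbf x)+Q_1(p)$, so (i) follows from Example 1.

For (ii), we may assume $\mathcal R(G)\le\mathcal R_0$. The constants below depend only on $\mathbf Q$. We identify functions on $\{-1,1\}^K$ with tensors.

**Step 1: the terms are bounded.** Each vertex has probability $2^{-K}$, so its conditional CRPS is at most $2^K\mathcal R_0$. Since $\rho_p(z)\ge\min\{p,1-p\}|z|$, at every vertex
$$
\int_0^1\min\{p,1-p\}\,|G(p,\mathbf x)|\,dp\le2^K\mathcal R_0+c+1+\mathbb E|Z|.
$$
By linear independence of the $Q_i$, the left side is a norm of $(f_0(\mathbf x),\dots,f_I(\mathbf x))$. Hence $f_i(\mathbf x)\le C_1(c+2^K)$.

Each term of (1) makes a nonnegative contribution to each $f_i$. At level $p$, every term is therefore an elementary tensor of norm at most $C_1(c+2^K)q(p)$, where $q(p)=\sum_{i=0}^I|Q_i(p)|\ge1$.

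**Step 2: a linear lower bound for the loss.** Fix $p$ and put $\psi_{\pm1}(z)=\mathbb E\rho_p(\pm1+Z-z)$. These functions are convex, nonnegative and 1-Lipschitz. Their average is minimized at the $p$-quantile $z_p$ of $y$, and $|z_p|\le q(p)$. Call the minimum $A_p$. Then $A_p\le\mathbb E|y|$ and $\mathcal R_0=2\int_0^1A_p\,dp$.

By optimality, $\psi_{\pm1}$ have subgradients $\pm\lambda$ at $z_p$ for some $|\lambda|\le1$. Put $\mu=(\psi_1(z_p)-\psi_{-1}(z_p))/2\in[-1,1]$. Then
$$
\psi_{\chi(\mathbf x)}\big(G(p,\mathbf x)-c\big)\ge A_p+\chi(\mathbf x)h(\mathbf x),\qquad h(\mathbf x)=\lambda\big(G(p,\mathbf x)-c-z_p\big)+\mu. \tag{C.1}
$$
By Step 1, $h$ is a sum of $R+1$ elementary tensors of norm at most $C_2(c+2^K)q(p)$, where $C_2\ge1$.

**Step 3: a random design.** The hypothesis forces $\eta<5/4$. Take $s=\eta/5$, and let $\boldsymbol\ell_k=(\zeta_k,\zeta_k-1)$ be independent vectors from Lemma B.3. Given $\boldsymbol\zeta$, draw the $x_k$ independently with $\mathbb P(x_k=1)=\zeta_k$. Since $\mathbb E\zeta_k=1/2$, the vector $\mathbf x$ is uniform. Moreover,
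$$
\mathbb E[\chi(\mathbf x)h(\mathbf x)\mid\boldsymbol\zeta]=\langle h,\mathbf D\rangle,\qquad\mathbf D=\bigotimes_k\boldsymbol\ell_k.
$$
By (C.1) and nonnegativity, the conditional expected loss at level $p$ is at least
$$
A_p-\min\{A_p,|\langle h,\mathbf D\rangle|\}\ \ge\ A_p-A_p^{1-s}|\langle h,\mathbf D\rangle|^s.
$$
Inequality (B.2), with $\Gamma=\beta_*^K$, gives
$$
\mathbb E|\langle h,\mathbf D\rangle|^s\le(R+1)\,C_2\,q(p)\,e^{-\eta^2K/10}.
$$
Finally, $A_p^{1-s}\le1+\mathbb E|y|$ and $q$ is integrable. Averaging over $\boldsymbol\zeta$ and integrating over $p$ proves (ii). ∎

## D Proof of Theorem 6.1

In this appendix, $\mathbf u(t)=(1-t,t)$ and $\omega(t)=\|\mathbf u(t)\|$ for $t\in[0,1]$.

**Part (i).** Identify a form $F$ with the polynomial $F(\mathbf u(t))$. Apply Lemma B.1 with $W=\omega^K$ to the functional $F\mapsto\sum_j\tau_j\pi_j$. Testing on monomials gives
$$
\mathbf T=\sum_{i=0}^K\lambda_i\,\mathbf u(t_i)^{\otimes K},\qquad\sum_i|\lambda_i|\,\omega(t_i)^K\le\Gamma_{\rm ex}(\mathbf T). \tag{D.1}
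$$
Now use (B.3) as before.

**Part (ii).** Let $F$ attain (6), and factor it into complex linear forms, $F=\ell_1\cdots\ell_K$. Since $\mathbf T$ is symmetric, every permutation $\sigma$ satisfies
$$
\Big\langle\mathbf T,\bigotimes_k\ell_{\sigma(k)}\Big\rangle=\sum_j\tau_j\pi_j=\Gamma_{\rm ex}(\mathbf T), \tag{D.2}
$$
where the pairing is bilinear. We show that, for a uniformly random $\sigma$, this functional is small on each elementary tensor.

Fix $0<h\le1/2$. Write $\ell_i(t)=\ell_i(\mathbf u(t))$, an affine function with slope $\ell_i'$. Put
$$
g_i(t)=\max\{|\ell_i(t)|,\,h^3|\ell_i'|\},\qquad M_i=\max_{[0,1]}|\ell_i|.
$$
We have $|\ell_i'|\le2M_i$ and $M_i\le|\ell_i(t)|+|\ell_i'|$. Hence $h^3M_i/2\le g_i\le M_i$, so $\log g_i$ varies by at most $D=\log(2/h^3)$ on $[0,1]$.

Let $P(t)=F(\mathbf u(t))$. On a subinterval of $[0,1]$ of length $h$ containing $t$, feasibility gives $|P|\le\omega(t)^Ke^{2hK}$.

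Bernstein's ellipse inequality states that a polynomial of degree at most $K$, bounded by one on $[-1,1]$, is bounded by $e^{rK}$ wherever $|z-1|+|z+1|\le2\cosh r$. Rescale the subinterval to $[-1,1]$. The disc $|z-t|\le h^3$ then lies within distance $2h^2$ of it, and $1+2h^2\le\cosh 2h$. Thus $|P|\le\omega(t)^Ke^{4hK}$ on this disc. By Jensen's formula,
$$
\sum_i\log g_i(t)=\frac1{2\pi}\int_0^{2\pi}\log|P(t+h^3e^{\mathrm i\varphi})|\,d\varphi\le K\log\omega(t)+4hK.
$$

For $t_1,\dots,t_K\in[0,1]$, let $Y=\sum_k\log g_{\sigma(k)}(t_k)$. The last display gives $\mathbb EY\le\sum_k\log\omega(t_k)+4hK$.

A transposition changes $Y$ by at most $2D$. The martingale that reveals $\sigma$ one value at a time therefore has increments bounded by $2D$ (Maurey, 1979). The Azuma–Hoeffding bound gives $\mathbb Ee^{s(Y-\mathbb EY)}\le e^{2s^2D^2K}$.

Every elementary tensor $\mathbf E$ is a multiple of some $\bigotimes_k\mathbf u(t_k)$, and $|\ell_i|\le g_i$. Hence
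$$
\mathbb E\Big|\Big\langle\mathbf E,\bigotimes_k\ell_{\sigma(k)}\Big\rangle\Big|^s\le\|\mathbf E\|^s\,e^{4shK+2s^2D^2K}.
$$
As in Appendix B.3, $\mathbf T$ is a sum of $R(\mathbf T,c)+1$ elementary tensors of norm at most $c+\|\mathbf T\|$. For $0<s\le1$, subadditivity and (D.2) give
$$
R(\mathbf T,c)+1\ge\exp\big(sK(\eta-4h-2sD^2)\big).
$$
Take $h=\min\{\eta/12,1/2\}$ and $s=\min\{1,\eta/(6D^2)\}$. The claim follows with $\delta=s\eta/3$.

**Part (iii).** By (B.1),
$$
(1,-1)^{\otimes K}=\sum_{i=0}^K\lambda_i\mathbf u_i^{\otimes K},\qquad\mathbf u_i\ge0,\qquad\sum_i|\lambda_i|\,\|\mathbf u_i\|^K\le\beta_*^K.
$$
After merging equal nodes and adding nodes of weight zero, the $\mathbf u_i$ are pairwise nonproportional. Every form of degree $K$ satisfies $F(1,-1)=\sum_i\lambda_iF(\mathbf u_i)$.

Let $F_i$ be the Lagrange form with $F_i(\mathbf u_j)=1$ for $j=i$ and $0$ otherwise. It is a multiple of $\prod_{j\ne i}(u_{j2}z_1-u_{j1}z_2)$, so its coefficients alternate in sign. Their absolute values therefore sum to $|F_i(1,-1)|=|\lambda_i|$.

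A feasible $F$ equals $\sum_iF(\mathbf u_i)F_i$. Hence $\sum_j|\pi_j|\le\sum_i\|\mathbf u_i\|^K|\lambda_i|\le\beta_*^K$, which proves (iii). ∎

*Proof of Example 5.* Let $\Gamma_n=\Gamma_{\rm ex}((1,-1)^{\otimes n})$, attained by a form $F$ of degree $n$ with coefficients $\pi_j$. Theorem 4.2(ii), applied to the $n+1$ terms of (D.1), gives $\Gamma_n\ge\beta_*^{n-o(n)}$.

The form $F(z_1,z_2)F(z_2,z_1)$ is feasible in degree $2n$. Its central coefficient is $\sum_j\pi_j^2$, which is at least $\Gamma_n^2/(n+1)$ by the Cauchy–Schwarz inequality. Thus $\Gamma_{\rm ex}(\mathbf T)\ge\beta_*^{K-o(K)}$. Theorem 6.1(iii) gives the matching upper bound. ∎
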